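# On the resilience of weighted least absolute deviation estimators beyond the one-half threshold

Claude

*Autonomous unpublished manuscript*

**Summary**

The Least Absolute Deviation (LAD) estimator is known to be resilient to $R$ outliers when the $R$-th concentration ratio $\xi$ of the $n\times N$ regression matrix is below $1/2$. Only $\xi<1$ is needed for some resilient estimator to exist. This paper treats the whole range $\xi<1$, for arbitrary deterministic regressors. We prove that if $\xi^k<1/2$ for an integer $k$, then weights depending on the regressors alone make the LAD estimator resilient to a number of outliers of order

$$R\big/\min\{(N/R)^{k-1},\ n^{1-1/k}\},$$

with an error constant independent of $n$ and $N$. The case $k=1$ is the known theorem. When $\xi^{k-1}>1/2$, no estimator minimizing a sum of convex losses achieves a better order. The weights come from a combinatorial search which is run once per matrix. A fully polynomial-time variant is also given. For $R$ proportional to $N$, it improves on the usual leverage bound by a power of $n$.

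**KEYWORDS:** system identification, robust regression, least absolute deviation, concentration ratio, leverage points

## 1 | INTRODUCTION

Sensor faults, transmission errors and attacks can place arbitrarily large errors in the data used to identify a system. Consider measurements

$$y_t=x_t^\top\theta^\circ+v_t,\qquad t=1,\dots,N, \tag{1}$$

where $\theta^\circ\in\mathbb R^n$ and the noise $\boldsymbol v=[v_1\ \cdots\ v_N]^\top$ are unknown, and $X=[x_1\ \cdots\ x_N]$ has rank $n$. The LAD estimator minimizes $\|\boldsymbol y-X^\top\theta\|_1$, which is a linear program. Its robustness is governed by the concentration ratio

$$\xi_r^1(X)=\max_{|S|\le r}\ \max_{\eta\ne0}\ \frac{\sum_{t\in S}|x_t^\top\eta|}{\|X^\top\eta\|_1}.$$

Bako [1, Theorem 3] proved that if $\xi^1_r(X)<1/2$, then every LAD estimate satisfies

$$\|X^\top(\hat\theta-\theta^\circ)\|_1\le\frac{2}{1-2\xi_r^1(X)}\,d_1(\boldsymbol v,\mathcal S_r^N). \tag{2}$$

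Here $d_1(\boldsymbol v,\mathcal S_r^N)$ is the $\ell_1$ distance from $\boldsymbol v$ to the set $\mathcal S_r^N$ of $r$-sparse vectors. Related bounds appear in [2,3].

The threshold $1/2$ cannot be raised for the unweighted estimator, and it can fail on very informative data. Take $n=1$, $N$ even, $x_1=N$ and $x_t=1$ for $t>1$. Then $\xi^1_{N/2}(X)\le3/4$ but $\xi_1^1(X)>1/2$, so a single outlier defeats the LAD estimator. In contrast, a bound of the form (2) is achieved by some estimator exactly when $\xi_{2r}^1(X)<1$, as shown by Cohen, Dahmen and DeVore [4]. Their estimator solves a combinatorial problem for every new output vector. We ask how much of this robustness can be kept by a linear program.

Weighting the samples is a natural approach. The weights in [1, Corollary 2] require knowledge of the unknown errors. Giloni, Simonoff and Sengupta [5] choose weights from $X$ to raise the breakdown point; see also [6] on leverage in $\ell_1$ regression. For a general matrix with $\xi_R^1(X)$ bounded away from $1$, the best guarantee we know for such weights is of order $R/n$ outliers. It follows from the fact that the $\ell_1$ leverages sum to at most $n$, the principle behind sensitivity-based methods [7,8]. Randomized search gains a logarithmic factor when there is no dense noise [9].

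Larger numbers of outliers have been handled under additional assumptions. These include Gaussian regressors [10,11,12], regressors with bounded fourth moments and approximately known covariance, which are filtered before the LAD step [13], and randomly timed attacks [14]. Another such assumption is that the range of $X^\top$ is well spread in the Euclidean norm [15,16], which already fails in the example above.

**Outline and contributions of this paper.** Section 2 recalls the necessary condition and two standard tools. Section 3 contains the main result, Theorem 1, which extends (2) from $\xi_R^1(X)<1/2$ to $\xi_R^1(X)<1$. In particular, if any estimator tolerates a fixed fraction of outliers with error constant $K$, then the LAD estimator on a fixed subset of the samples tolerates a fixed fraction with constant $4K$, whatever the dimension (Corollary 1). Theorem 2 shows that the number of outliers in Theorem 1 has the optimal order. Section 4 gives the polynomial-time variant, Section 5 treats several outputs, and Section 6 concludes.

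The method borrows from Banach space theory. Rosenthal [17] showed that a subspace of $L_1$ which contains no copy of $\ell_1$ gains integrability after a change of density, and Corollary 1 is a finite counterpart of that phenomenon. The greedy removal of exceptional sets goes back to Nikishin [18], and the repeated grouping of vectors into blocks to James [19]. What is new here is a quantitative form of these ideas with sharp dependence on $\xi$, $N/R$ and $n$, together with its consequences for estimation.

**Notation.** We write $\mathbb I=\{1,\dots,N\}$ and $\mathcal E=\{X^\top\eta:\eta\in\mathbb R^n\}$. For $S\subset\mathbb I$, $S^c$ is its complement and $z_S$ is the vector equal to $z$ on $S$ and to zero elsewhere. Thus $\xi_R^1(X)\le\xi$ means that $\|z_S\|_1\le\xi\|z\|_1$ for all $z\in\mathcal E$ and $|S|\le R$. Throughout, $R\ge1$ is an integer. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Random signs are always independent and uniform on $\{-1,1\}$.

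## 2 | RESILIENT PARAMETER ESTIMATORS

### 2.1 | A necessary condition

**Definition 1** (Resilience). Given $X$, an estimator is *$(r,K)$-resilient* if, for all $\theta^\circ$ and $\boldsymbol v$ in (1), it returns at least one estimate and each returned estimate satisfies

$$\|X^\top(\hat\theta-\theta^\circ)\|_1\le K\,d_1(\boldsymbol v,\mathcal S_r^N).$$

Since the bound holds for every $\boldsymbol v$, it also applies to dynamic systems, in which the observed matrix $X$ depends on the noise.

**Proposition 1** (see [4]). If an $(r,K)$-resilient estimator exists, then $\xi_{2r}^1(X)\le1-1/K$.

*Proof.* Let $z=X^\top\eta$, and let $A,B$ be disjoint sets of size at most $r$. The output $\boldsymbol y=z_{B^c}$ is generated by the parameter $\eta$ with the $r$-sparse noise $-z_B$, so the estimate must be $\eta$. It is also generated by the parameter $0$ with the noise $z_{B^c}$. Hence $\|z\|_1\le K\|z_{(A\cup B)^c}\|_1$. □

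### 2.2 | The weighted LAD estimator

For $W=\operatorname{diag}(w_1,\dots,w_N)$ with $w_t\ge0$, let

$$\Psi_W(\boldsymbol y)=\arg\min_{\theta\in\mathbb R^n}\|W(\boldsymbol y-X^\top\theta)\|_1.$$

This set is nonempty because the problem is a feasible linear program bounded from below. The following lemma is the usual argument behind (2).

**Lemma 1.** Let $\bar w>0$ be an upper bound on the weights. Then $\Psi_W$ is $(r,K)$-resilient provided that

$$\|Wz\|_1-2\|Wz_B\|_1\ge\frac{2\bar w}{K}\|z\|_1\qquad\forall z\in\mathcal E,\ \forall\,|B|\le r. \tag{3}$$

*Proof.* Let $\hat\theta\in\Psi_W(\boldsymbol y)$ and $z=X^\top(\hat\theta-\theta^\circ)$. Let $B$ index the $r$ largest $|v_t|$. Optimality and the triangle inequality give

$$\|W\boldsymbol v\|_1\ge\|W(\boldsymbol v-z)\|_1\ge\|W\boldsymbol v_B\|_1-\|Wz_B\|_1+\|Wz_{B^c}\|_1-\|W\boldsymbol v_{B^c}\|_1.$$

So the left side of (3) is at most $2\|W\boldsymbol v_{B^c}\|_1\le2\bar w\,d_1(\boldsymbol v,\mathcal S_r^N)$. □

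**Definition 2** (Leverage). The *leverage* of sample $t$ is $h_t=\max\{z_t:z\in\mathcal E,\ \|z\|_1\le1\}$. The $R$-th largest leverage is denoted $h_{[R]}$.

Each $h_t$ is the value of a linear program. The next lemma gives the standard guarantee of order $R/n$.

**Lemma 2.** We have $\sum_th_t\le n$, and so $h_{[R]}\le n/R$. Suppose that $\xi_R^1(X)\le\xi<1$, and let $W$ give weight $0$ to $R$ samples of largest leverage and weight $1$ to the others. Then $\Psi_W$ is $(r,4/(1-\xi))$-resilient whenever $4r\,h_{[R]}\le1-\xi$.

*Proof.* Choose $b^1,\dots,b^n$ in the $\ell_1$ unit sphere of $\mathcal E$ with the largest determinant in absolute value (an Auerbach basis). By Cramer's rule, the coordinates of any $z\in\mathcal E$ in this basis are bounded by $\|z\|_1$. Hence $h_t\le\sum_j|b^j_t|$, and summing over $t$ gives the first claim. For the second, the left side of (3) is at least $(1-\xi-2rh_{[R]})\|z\|_1\ge\frac12(1-\xi)\|z\|_1$. □

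## 3 | RESILIENCE BEYOND THE THRESHOLD 1/2

### 3.1 | Reducing the concentration ratio

In this subsection we assume that $\xi_R^1(X)\le\xi<1$. We fix $\varepsilon\in(0,1)$, a set $U\subset\mathbb I$ and a positive integer $\ell$ such that

$$\ell\ge\frac{2|U|}{\varepsilon^2R}, \tag{4}$$

and we put $\delta=1-\xi$ and $q=\xi+\varepsilon\delta<1$. On a first reading one may take $U=\mathbb I$.

The idea is to add, with random signs, several vectors of $\mathcal E$ which are concentrated on disjoint small sets. On average the concentrated parts survive. Each vector also has a fraction $\delta$ of its mass spread thinly, and these parts largely cancel. The sum is therefore more concentrated than its terms.

**Definition 3** (Heavy set). Let $T\subset U$. A set $S\subset T$ is *$(\gamma,\lambda)$-heavy* relative to $T$ if some $z\in\mathcal E$ satisfies

$$\|z_S\|_1>\gamma\big(\|z_S\|_1+\|z_{U\setminus T}\|_1\big)+\lambda\|z_{U^c}\|_1. \tag{5}$$

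**Lemma 3** (Amplification). Let $T\subset U$ with $|T|\le R/2$, and let $0<\gamma\le q$ and $\lambda\ge1$. Relative to $T$, a union of $\ell$ disjoint $(\gamma,\lambda)$-heavy sets is $(\gamma/q,\lambda-1)$-heavy.

*Proof.* Let $z^i$ satisfy (5) for the set $S_i$, $i=1,\dots,\ell$, and let $S=\bigcup_iS_i$. Put

$$a_i=\|z^i_{S_i}\|_1,\qquad b_i=\|z^i_{U\setminus T}\|_1,\qquad c_i=\|z^i_{U^c}\|_1.$$

Since $a_i>0$, we may scale $z^i$ so that $a_i+b_i=1$. Then $a_i>\gamma+\lambda c_i$ and $\|z^i\|_1\ge1$.

With $\tau=2\delta/R$, we claim that

$$\sum_{t\notin T}\min\{|z_t^i|,\tau\}\ge\delta. \tag{6}$$

This is clear if at least $R/2$ entries outside $T$ exceed $\tau$ in absolute value. Otherwise these entries and $T$ together make up at most $R$ indices. The remaining entries then have mass at least $\delta\|z^i\|_1\ge\delta$, which proves (6).

Define $f^i$ by clipping the entries of $z^i_{T^c}$ to $[-\tau,\tau]$ and scaling the result down so that $\|f^i\|_1=\delta$. This is possible by (6). Each $f^i_t$ lies between $0$ and $z_t^i$, so

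$$\|f^i\|_2^2\le\tau\delta,\qquad \|(z^i-f^i)_{U\setminus T}\|_1=b_i-\|f^i_{U\setminus T}\|_1\le b_i-\delta+c_i.$$

Let $z=\sum_i\sigma_iz^i$ with random signs $\sigma_i$. By the Cauchy–Schwarz inequality and (4),

$$\mathbb E\Big\|\sum_i\sigma_if^i_{U\setminus T}\Big\|_1\le\sqrt{|U|\,\ell\,\tau\delta}\le\varepsilon\delta\ell.$$

Combining the last two displays gives

$$\mathbb E\|z_{U\setminus T}\|_1\le\sum_i(b_i-\delta+c_i+\varepsilon\delta)=\sum_i(q-a_i+c_i).$$

For $t\in S_i$ we have $\mathbb E|z_t|\ge|\mathbb E[\sigma_iz_t]|=|z^i_t|$. The $S_i$ are disjoint, so $\mathbb E\|z_S\|_1\ge\sum_ia_i$. Also $\|z_{U^c}\|_1\le\sum_ic_i$. With $\gamma'=\gamma/q\le1$, we obtain

$$\mathbb E\Big[(1-\gamma')\|z_S\|_1-\gamma'\|z_{U\setminus T}\|_1-(\lambda-1)\|z_{U^c}\|_1\Big]\ge\sum_i\big[a_i-\gamma-(\gamma'+\lambda-1)c_i\big]>0.$$

Hence some choice of signs satisfies (5) with the parameters $(\gamma',\lambda-1)$. □

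Iterating this lemma bounds the number of disjoint sets on which vectors of $\mathcal E$ can concentrate.

**Proposition 2.** Let $k,r\ge1$ be integers with $2r\ell^{k-1}\le R$, and let $\zeta=\xi q^{k-1}$. There is a set $T\subset U$ with $|T|\le(\ell^{k-1}-1)r$ such that

$$\|z_S\|_1\le\zeta\|z_{U\setminus T}\|_1+k\|z_{U^c}\|_1 \tag{7}$$

for all $z\in\mathcal E$ and all $S\subset U\setminus T$ with $|S|\le r$.

*Proof.* Start from $T_0=\emptyset$. As long as (7) fails for $T=T_{i-1}$, choose any violating pair $(z^i,S_i)$ and put $T_i=T_{i-1}\cup S_i$. It suffices to show that fewer than $m=\ell^{k-1}$ steps occur.

Suppose that $m$ steps occur, and let $T=T_m$. Then $|T|\le R/2$ and the $S_i$ are disjoint. The set $U\setminus T_{i-1}$ contains the disjoint sets $S_i$ and $U\setminus T$. Therefore each $S_i$ is $(\zeta,k)$-heavy relative to $T$.

Group the sets $\ell$ at a time and apply Lemma 3, keeping $T$ fixed. After $j\le k-1$ rounds we have $\ell^{k-1-j}$ disjoint sets which are $(\xi q^{k-1-j},k-j)$-heavy. In the end $T$ itself is $(\xi,1)$-heavy, so some $z\in\mathcal E$ satisfies

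$$\|z_T\|_1>\xi\|z_U\|_1+\|z_{U^c}\|_1\ge\xi\|z\|_1.$$

This contradicts $\xi_R^1(X)\le\xi$. □

### 3.2 | Error bounds under dense and sparse noise

We can now state the main result.

**Theorem 1.** Let $X\in\mathbb R^{n\times N}$ have rank $n$ and satisfy $\xi_R^1(X)\le\xi<1$. Let $k\ge1$ be an integer with $\xi^k<1/2$, and choose $\varepsilon\in(0,1)$ so that

$$\zeta=\xi\big(\xi+\varepsilon(1-\xi)\big)^{k-1}<\frac12.$$

Let $r,\ell$ be positive integers with $2r\ell^{k-1}\le R$. If $k=1$, it is enough that $r\le R$.

(a) If $\ell\ge2N/(\varepsilon^2R)$, there is a set $T$ of at most $(\ell^{k-1}-1)r$ samples such that the LAD estimator on the remaining samples is $(r,K)$-resilient, with

$$K=\frac{2}{(1-2\zeta)\big(1-\xi^1_{|T|}(X)\big)}\le\frac2{(1-2\zeta)(1-\xi)}.$$

(b) Let $\Gamma=\dfrac{4(2k+1)}{(1-2\zeta)(1-\xi)}$. If $\ell^k\ge\Gamma n/\varepsilon^2$, there are weights $w_t\in\{0,1,2k+1\}$ such that $\Psi_W$ is $(r,\Gamma)$-resilient.

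The set $T$ and the weights are chosen without using $\boldsymbol y$.

*Proof.* For $k=1$, the choice $T=\emptyset$, $W=I$ satisfies (3) with $K=2/(1-2\xi)\le\Gamma$. Assume from now on that $k\ge2$.

(a) Apply Proposition 2 with $U=\mathbb I$, and let $w_t=0$ on $T$ and $w_t=1$ elsewhere. For $z\in\mathcal E$ and $|B|\le r$, inequality (7) with $S=B\setminus T$ gives

$$\|Wz\|_1-2\|Wz_B\|_1\ge(1-2\zeta)\|z_{T^c}\|_1\ge(1-2\zeta)\big(1-\xi^1_{|T|}(X)\big)\|z\|_1.$$

Lemma 1 concludes.

(b) Let $U=\{t:h_t>1/(\Gamma r)\}$. By Lemma 2,

$$|U|\le\Gamma rn\le\frac{\Gamma nR}{2\ell^{k-1}}\le\frac{\varepsilon^2\ell R}{2},$$

so (4) holds. Take $T$ from Proposition 2. Give weight $0$ to $T$, weight $1$ to $U\setminus T$ and weight $\bar w=2k+1$ to $U^c$.

For $z\in\mathcal E$, write $b=\|z_{U\setminus T}\|_1$ and $c=\|z_{U^c}\|_1$. Then $\|Wz\|_1=b+\bar wc$ and $b+c\ge(1-\xi)\|z\|_1$. Let $|B|\le r$. Using (7) on $B\cap(U\setminus T)$ and the leverage bound on $B\cap U^c$, we get

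$$\|Wz_B\|_1\le\zeta b+kc+\frac{\bar w}{\Gamma}\|z\|_1.$$

Consequently,

$$\|Wz\|_1-2\|Wz_B\|_1\ge(1-2\zeta)b+c-\frac{2\bar w}{\Gamma}\|z\|_1\ge\Big[(1-2\zeta)(1-\xi)-\frac{2\bar w}\Gamma\Big]\|z\|_1=\frac{2\bar w}{\Gamma}\|z\|_1.$$

Lemma 1 applies again. □

With $k=1$, $r=R$ and $\xi=\xi_R^1(X)$, part (a) deletes nothing and gives exactly (2). For general $k$, take the smallest $\ell$ allowed by (a) or (b). This yields resilience to every

$$r\le\frac{c(\xi,k)\,R}{\min\{(N/R)^{k-1},\ n^{1-1/k}\}}, \tag{8}$$

where $c(\xi,k)>0$ and the error constant depend on $\xi$ and $k$ only. Table 1 lists the first cases.

| Bound $\xi$ on $\xi_R^1(X)$ | From (2) | From Lemma 2 | From Theorem 1 |
|---|---|---|---|
| $\xi<1/2$ | $R$ | $R/n$ | $R$ |
| $1/2\le\xi<2^{-1/2}$ | no guarantee | $R/n$ | $\max\{R^2/N,\ R/n^{1/2}\}$ |
| $2^{-1/2}\le\xi<2^{-1/3}$ | no guarantee | $R/n$ | $\max\{R^3/N^2,\ R/n^{2/3}\}$ |

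**TABLE 1** Order of the guaranteed number of outliers, up to factors depending on $\xi$.

Together with Proposition 1, the theorem compares the LAD estimator with every other estimator, efficient or not.

**Corollary 1.** Suppose that some estimator is $(r_0,K)$-resilient for $X$, with $r_0=\alpha N\ge1$. Then, for every positive integer

$$r\le\alpha\,(\alpha/5)^{3K}\,N,$$

one can delete at most $r_0$ samples, chosen without using $\boldsymbol y$, so that the LAD estimator on the remaining samples is $(r,4K)$-resilient.

*Proof.* By Proposition 1 we may take $R=2r_0$ and $\xi=1-1/K$. Choose $\varepsilon=1/2$, $k=\lceil3K\rceil$ and $\ell=\lceil4/\alpha\rceil\le5/\alpha$. Then $\zeta\le(1-\frac1{2K})^k\le e^{-3/2}<1/4$ and $2r\ell^{k-1}\le R$. Apply Theorem 1(a). □

The tolerated fraction $\alpha(\alpha/5)^{3K}$ does not depend on $n$ or $N$.

### 3.3 | On the optimality of the number of outliers

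One may ask whether other weights, or other loss functions, could improve on (8). Consider all estimators of the form

$$\arg\min_{\theta\in\mathbb R^n}\sum_{t=1}^N\psi_t(y_t-x_t^\top\theta), \tag{9}$$

where the $\psi_t:\mathbb R\to\mathbb R$ are convex and may depend on $X$ in any way.

**Theorem 2.** Let $k\ge2$ and $\xi\in(0,1)$ satisfy $\xi^{k-1}>1/2$. There is a constant $C=C(\xi,k)$ with the following property. For all integers $n\ge1$ and $D\ge C$, there exist integers $R$ and $N=DR$, a matrix $X\in\mathbb R^{n\times N}$ of rank $n$ with $\xi^1_R(X)\le\xi$, and an integer

$$r\le\frac{C\,R}{\min\{(N/R)^{k-1},\ n^{1-1/k}\}}$$

such that no estimator of the form (9) returns $\{\theta^\circ\}$ for all $r$-sparse $\boldsymbol v$.

*Proof.* See Appendix A. □

Hence, for $2^{-1/(k-1)}<\xi<2^{-1/k}$, the bound (8) has the exact worst-case order, jointly in $n$ and $N/R$. The classical value $1/2$ is the first of the thresholds $2^{-1/k}$, $k=1,2,\dots$, at each of which the exponents change.

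## 4 | COMPUTATION OF THE WEIGHTS

Once the weights are known, each estimate costs one linear program. Finding the set $T$ in Theorem 1(a) takes at most $\ell^{k-1}$ evaluations of a concentration ratio. Each is the same combinatorial problem as checking the hypothesis of (2), and part (b) needs a similar search. We do not claim a polynomial running time for this step. Certifying related spreadness properties is known to be hard [20].

The set $T$ can also be learned from failures. Suppose that the current estimator violates the bound of Theorem 1(a) on a data set whose true parameter becomes known. By the proof of Lemma 1, the vector $X^\top(\hat\theta-\theta^\circ)$ and the undeleted indices among the $r$ largest $|v_t|$ then violate (7). Deleting these indices is one step of the construction in Proposition 2. So fewer than $\ell^{k-1}$ such failures can ever occur for a given $X$.

For a fully polynomial-time method, we use Proposition 2 only in the analysis. It forces the leverages to be smaller than Lemma 2 predicts.

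**Lemma 4.** If $\xi_R^1(X)\le\xi<1$, then

$$h_{[R]}\le\frac{10\,n^{1-\kappa}}{R},\qquad\text{where }\ \kappa=\frac{1-\xi}{2\ln(18N/R)}.$$

*Proof.* See Appendix B. □

**Theorem 3.** Let $X$ have rank $n$ and satisfy $\xi_R^1(X)\le\xi<1$. Compute the leverages, delete $R$ samples of largest leverage, and apply the LAD estimator to the remaining samples. This estimator solves $N+1$ linear programs in total, and it is $(r,4/(1-\xi))$-resilient for every

$$r\le\frac{(1-\xi)R}{40\,n^{1-\kappa}}.$$

*Proof.* Combine Lemmas 2 and 4. □

For fixed $\xi$ and $R/N$, this improves the order $N/n$ to $N/n^{1-\kappa}$ with a fixed $\kappa>0$, under no assumption beyond the necessary one.

## 5 | EXTENSION TO MIMO SYSTEMS

Consider now $y_t=A^\circ x_t+v_t$ with $y_t,v_t\in\mathbb R^m$. The following statement extends [1, Theorem 8] beyond the threshold $1/2$, with no dependence on $m$.

**Corollary 2.** Let the weights, the number $r$ and the error constant $K$ be given by Theorem 1 or Theorem 3. Then every minimizer $\hat A$ of $\sum_tw_t\|y_t-Ax_t\|_2$ satisfies

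$$\sum_{t=1}^N\|(\hat A-A^\circ)x_t\|_2\le K\min_{|B|\le r}\sum_{t\notin B}\|v_t\|_2.$$

*Proof.* Both theorems were proved by establishing (3). Apply (3) to $z=X^\top(\hat A-A^\circ)^\top g$, where $g$ is a standard Gaussian vector in $\mathbb R^m$, and take expectations. Since $\mathbb E|g^\top u|=\sqrt{2/\pi}\,\|u\|_2$, this standard averaging gives (3) with $\|(\hat A-A^\circ)x_t\|_2$ in place of $|z_t|$. The proof of Lemma 1 then applies with Euclidean norms in place of absolute values. □

## 6 | CONCLUSION

**Summary of this paper.** The resilience bound for the LAD estimator has been extended from concentration ratios below $1/2$ to all ratios below $1$, the whole range in which resilience is possible. At most three weight values are needed, and they are chosen from the regressors alone. Away from the thresholds $2^{-1/k}$, the number of tolerated outliers has the best order achievable with a sum of convex losses.

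**Discussions.** The constants have not been optimized and deteriorate quickly as $\xi$ approaches $1$. The gain over Lemma 2 is therefore a statement about high-dimensional problems. Theorem 2 does not settle the threshold values themselves, and its examples use a number of samples that is very large compared with $n$. The main open question is computational. When $R$ is proportional to $N$, Theorem 1 tolerates a number of outliers of order $N$, while the polynomial-time weights of Theorem 3 reach the order $N/n^{1-\kappa}$. We do not know how much of this gap can be closed in polynomial time.

## APPENDIX

## A PROOF OF THEOREM 2

**Construction.** Choose $\beta\in(0,\xi)$ with $\beta^{k-1}>1/2$. For $j=0,\dots,k-1$, let $M_j=\beta^{k-1-j}$. Put $m_0=M_0$ and $m_j=M_j-M_{j-1}$ for $j\ge1$. The $m_j$ are positive and sum to $1$, with $m_0>1/2$. Hence $\mu=\min_jm_j$ lies in $(0,1/2)$. Choose $\tau_1>1$ and then a positive integer $Q$, both depending only on $\xi$ and $k$, such that

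$$\frac{\beta\tau_1}{\tau_1-1}+2\sqrt{\frac{\tau_1}{\mu Q}}\le\xi. \tag{A1}$$

Let $C=Q(2Q)^{k-1}$, $L=\lfloor\min\{D/Q,n^{1/k}\}\rfloor\ge1$ and $p=L^k\le n$. With $e_1,\dots,e_n$ the canonical basis of $\mathbb R^n$, consider the random vector

$$x=\sum_{j=0}^{k-1}\sum_{l=1}^{L^j}m_jL^{-j}\sigma_{jl}\,e_{i_{jl}}+\sum_{i=p+1}^n\sigma_ie_i. \tag{A2}$$

The $\sigma$'s are random signs, the indices $i_{jl}$ are uniform on $\{1,\dots,p\}$, and all are independent.

Let $R$ be the number of equally likely outcomes of these signs and indices. Form $X$ by listing the value of $x$ for each outcome $QL$ times, and append zero columns to reach $N=DR$. The matrix $\mathbb E[xx^\top]$ is diagonal and positive definite, so $X$ has rank $n$. Set $r=QLR/p=QR/L^{k-1}$, which is an integer because $p$ divides $R$. Since $L\ge\min\{D,n^{1/k}\}/(2Q)$, this $r$ obeys the bound in the theorem.

**The concentration ratio.** We use the standard splitting of a sum of independent variables into large and small terms. Fix $\eta\neq0$, scaled so that $Z=x^\top\eta$ has $\mathbb E|Z|=1$. It suffices to show that $\mathbb E[|Z|\mathbf 1_F]\le\xi$ for every event $F$ of probability at most $1/(QL)$.

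By (A2), $Z=\sum_aY_a$ is a sum of independent symmetric variables. Conditioning on the indices and applying Jensen's inequality to the signs gives $\mathbb E\max_a|Y_a|\le1$. Define

$$G(\tau)=\sum_a\mathbb E\big[|Y_a|\mathbf 1_{\{|Y_a|>\tau\}}\big],\qquad\tau_2=\frac{L\tau_1}\mu>2L.$$

By Markov's inequality, all the $|Y_a|$ are at most $\tau_1$ with probability at least $1-1/\tau_1$. Restricting $\mathbb E\max_a|Y_a|$ to the disjoint events on which exactly one of them exceeds $\tau_1$, and using independence, we get

$$(1-1/\tau_1)\,G(\tau_1)\le1. \tag{A3}$$

Next we compare $G(\tau_2)$ with $G(\tau_1)$. The terms with $i>p$ have constant magnitude $|\eta_i|\le\mathbb E\max_a|Y_a|\le1$. Thus, for $\tau\ge1$,

$$G(\tau)=\sum_{i=1}^p\frac{|\eta_i|}{p}\sum_{j=0}^{k-1}m_j\mathbf 1_{\{m_jL^{-j}|\eta_i|>\tau\}}.$$

A given $i\le p$ is drawn at level $k-1$ with probability at least $1-e^{-1/L}\ge1/(2L)$. Since $\mathbb E\max_a|Y_a|\le1$, it follows that $m_{k-1}L^{-(k-1)}|\eta_i|\le2L<\tau_2$.

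Suppose that the inner sum for $i$ is nonzero at $\tau_2$, and let $j$ be the largest level that contributes. Then $j\le k-2$, and the inner sum is at most $M_j$. For every $j'\le j+1$,

$$m_{j'}L^{-j'}|\eta_i|\ge(\mu/L)\,m_jL^{-j}|\eta_i|>\tau_1.$$

So the inner sum at $\tau_1$ is at least $M_{j+1}=M_j/\beta$. With (A3), this gives

$$G(\tau_2)\le\beta G(\tau_1)\le\frac{\beta\tau_1}{\tau_1-1}. \tag{A4}$$

Finally, let $Z'=\sum_aY_a\mathbf 1_{\{|Y_a|\le\tau_2\}}$ and $V=\mathbb EZ'^2$. Jensen's inequality gives $\mathbb E|Z'|\le1$, and expanding the fourth power gives $\mathbb EZ'^4\le3V^2+\tau_2^2V$. By Hölder's inequality,

$$V^3\le(\mathbb E|Z'|)^2\,\mathbb EZ'^4\le3V^2+\tau_2^2V.$$

Hence $V\le3+\tau_2\le4\tau_2$. By the Cauchy–Schwarz inequality, (A4) and (A1),

$$\mathbb E[|Z|\mathbf 1_F]\le G(\tau_2)+\sqrt{\frac{4\tau_2}{QL}}\le\xi.$$

This proves $\xi^1_R(X)\le\xi$.

**Failure of every estimator (9).** For a column $x_t$ coming from (A2), let $i(t)$ be its level-zero index. The other levels have total $\ell_1$ norm at most $1-m_0$, so

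$$|x_{t,i(t)}|-\sum_{i\le p,\ i\ne i(t)}|x_{t,i}|\ge2m_0-1>0. \tag{A5}$$

In particular these columns are nonzero. Each set $B_i=\{t:i(t)=i\}$ has exactly $r$ elements. Write the subdifferential of $\psi_t$ at zero as $[c_t-w_t,c_t+w_t]$, with $w_t\ge0$.

Suppose first that $w_t>0$ for some nonzero column. Multiplying (A5) by $w_t$ and summing over $t$ shows that some $i\le p$ satisfies

$$\sum_{t\in B_i}w_t|x_{t,i}|>\sum_{t\notin B_i}w_t|x_{t,i}|.$$

Let $\eta=\pm e_i$ and $z=X^\top\eta$, with the sign chosen so that $\sum_tc_tz_t\ge0$. Take the $r$-sparse noise $\boldsymbol v=z_{B_i}$. Consider the right derivative of $\psi_t(v_t-sz_t)$ at $s=0$. For $t\notin B_i$ it equals $w_t|z_t|-c_tz_t$. For $t\in B_i$ it is at most $-w_t|z_t|-c_tz_t$, by monotonicity of the subdifferential. The sum over $t$ is negative, so the cost decreases from $\theta^\circ$ in the direction $\eta$.

Suppose instead that $w_t=0$ for all nonzero columns, and that $\theta^\circ$ minimizes (9) for every $1$-sparse noise. Optimality for $\boldsymbol v=0$ gives $\sum_tc_tx_t=0$. Optimality for a single error of size $u$ at a nonzero column $t$ then gives $c_t\in\partial\psi_t(u)$. As $u$ is arbitrary, $\psi_t$ is affine with slope $c_t$. The cost in (9) is then constant in $\theta$, so $\theta^\circ$ is not its only minimizer. □

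## B PROOF OF LEMMA 4

The proof combines Proposition 2 with the classical inequality between trace, rank and Frobenius norm (see, e.g., [21]).

Take $U=\mathbb I$, $\varepsilon=1/2$ and $\ell=\lceil8N/R\rceil$, so that (4) holds. Then $q=(1+\xi)/2\ge1/2$, $\xi\le q^2$ and $\ell/q\le18N/R$. Let $k\ge0$ be the largest integer with $(\ell/q)^k\le n$. Since $k+1>\ln n/\ln(\ell/q)$ and $q\le e^{-(1-\xi)/2}$, we have

$$q^{k+1}\le n^{-\kappa}. \tag{B1}$$

If $k=0$, Lemma 2 gives $h_{[R]}\le n/R\le2qn/R\le2n^{1-\kappa}/R$. Assume therefore that $k\ge1$.

We have $R/(2\ell^{k-1})\ge4N/(nq^k)\ge4$. Hence

$$r_1=\lfloor R/(2\ell^{k-1})\rfloor\ge2N/(nq^k).$$

Proposition 2 provides a set $T$ with $|T|\le R/2$ such that $\|z_S\|_1\le\zeta\|z\|_1$ for all $z\in\mathcal E$ and all $S\subset T^c$ with $|S|\le r_1$. Here $\zeta=\xi q^{k-1}\le q^{k+1}$.

Let $J$ consist of those among the $R$ samples of largest leverage which are not in $T$, so that $|J|\ge R/2$. For $t\in J$, choose $z^t\in\mathcal E$ with $\|z^t\|_1\le1$ and $z^t_t=h_t$. The matrix $M=(z^t_u)_{u,t\in J}$ has rank at most $n$.

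Write $M=M'+M''$, where $M'$ keeps the $r_1$ entries of largest absolute value in each column, or all entries if $|J|\le r_1$. Each column of $M'$ has $\ell_1$ norm at most $\zeta$. Each entry of $M''$ is therefore at most $\zeta/r_1$ in absolute value. As the columns of $M''$ have $\ell_1$ norm at most $1$, we get $\|M''\|_F^2\le N\zeta/r_1$.

By Markov's inequality, at least half of the rows of $M'$ have $\ell_1$ norm at most $2\zeta$. Restrict all three matrices to the principal submatrix indexed by these rows, keeping the same names. At least $R/4$ indices remain. The bounds on the row and column sums give $\|M'\|_2\le\sqrt2\,\zeta$.

Let $P$ be the orthogonal projector onto the range of $M$, whose rank is at most $n$. Then

$$\frac R4\,h_{[R]}\le\operatorname{tr}M=\operatorname{tr}(PM')+\operatorname{tr}(PM'')\le n\|M'\|_2+\sqrt n\,\|M''\|_F\le\sqrt2\,nq^{k+1}+n\sqrt{q^{2k+1}/2}.$$

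Since $q\ge1/2$, the right side is at most $(1+\sqrt2)nq^{k+1}$. The lemma follows from (B1) and $4(1+\sqrt2)<10$. □
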